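# Learning Bounded Operators from Ratings

Claude

*Autonomous unpublished manuscript*

**Abstract.** In collaborative filtering, a rating is modeled as $\langle x,Fy\rangle$, where $x$ and $y$ embed a user and an item in Hilbert spaces. Existing dimension-free guarantees place $F$ in a Schatten–von Neumann ball and decay as $N^{-1/p}$, so they are vacuous for operators that are merely bounded. We show that the missing compactness can come from the way users meet items. Bounded operators are learnable, uniformly over embeddings and rating distributions, if and only if conditional expectation from items to users is compact from $L^\infty$ to $L^1$. When its squared Hilbert–Schmidt norm is at most $K\le N$, the minimax excess risk is of order $(K/N)^{1/3}$. It is of order $(K/N)^{1/4}$ for learners that must return a member of the class. We also find the corresponding rates for every Schatten ball with $p\ge2$. Empirical risk minimization stays at $N^{-1/p}$ even when users and items are independent.

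## 1 Introduction

Tabaghi, de Hoop and Dokmanić [1] proved that a ball of $p$-Schatten–von Neumann operators can be learned from $N$ input–output pairs at the rate $N^{-\min\{1/2,1/p\}}$. They remarked that a bound on the operator norm alone does not suffice. One of their motivating applications is collaborative filtering, where the operator acts as a bilinear form on users and items [2].

In that application the standard obstruction to learning takes a peculiar form. It puts $x=y=e_i$ with probability $1/d$ and hides $d$ signs on the diagonal of $F$. Thus every user rates a single item, which nobody else rates. This suggests two questions:

1. For which ways of pairing users with items are all bounded operators learnable, whatever the embeddings?
2. How many ratings are then needed, and does empirical risk minimization (ERM) attain this number?

Both answers involve the operator $D_\pi b(u)=\mathbb E[b(v)\mid u]$, where $\pi$ is the joint law of the user $u$ and the item $v$. Its compactness characterizes learnability, and its Hilbert–Schmidt norm determines the minimax rates. Our upper and lower bounds match up to absolute constants, with no assumption on the embeddings or ratings other than boundedness.

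### 1.1 Related work

Raman, Subedi and Tewari [3] extended [1] to online learning and proved that the operator-norm ball is not learnable from input–output pairs. Recent minimax results for operator learning [4, 5] also concern vector-valued responses, and assume a model for the inputs and the noise.

In matrix completion, product and non-product sampling are known to behave differently [6]. Those guarantees concern a weighted trace norm and depend on the matrix size. We borrow from [7] the use of Grothendieck's inequality to compare squared errors under two sampling laws. On the Boolean cube, Eskenazis and Ivanisvili [8] also turn boundedness under a product measure into a sample complexity bound. We know of no earlier characterization or minimax rate for the problem studied here.

Our second algorithm combines the update of the GLM-tron [9] with a Kronecker preconditioner of the kind used in Shampoo [10]. Variance bounds involving squares of small covariance eigenvalues are known for linear stochastic gradient descent under a fourth-moment condition [11]. Lemma 3 is a distribution-free oracle inequality of this type. Its proof uses perturbed iterates [12] and a gradient-norm potential as in [13]. That regularization can succeed where ERM fails is a theme of [14].

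## 2 Motivation

### 2.1 Inner-Product Scores

The simplest score for a user and an item in a common space is $\langle x,y\rangle$. If the two embeddings were trained separately, they must first be aligned, which gives $\langle x,Oy\rangle$ for an unknown orthogonal $O$. Neither operator is compact, so no Schatten ball with $p<\infty$ contains these models.

### 2.2 Communities

Suppose that users and items form $K$ equally likely communities and are paired independently within each one. Then $D_\pi$ has $K$ nonzero singular values, all equal to one, and $\|D_\pi\|_{S_2}^2=K$. For general $\pi$, this squared norm can be read as an effective number of communities.

### 2.3 Correlated Traits

Let $u=(u_j)$ and $v=(v_j)$ consist of independent standard Gaussian pairs with correlations $\rho_j\in[0,1)$. In the Hermite basis, $D_\pi$ has eigenvalues $\prod_j\rho_j^{n_j}$, so it is compact if $\rho_j\to0$. Otherwise the orthonormal functions $\operatorname{sign}v_j$ have images that do not tend to zero in $L^1$.

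By Theorem 1, bounded operators are therefore learnable exactly when $\rho_j\to0$. This includes cases with $\sum\rho_j^2=\infty$, in which users and items have infinite mutual information.

## 3 Problem Statement and Main Result

Let $\mathcal H_x,\mathcal H_y$ be real, separable, infinite-dimensional Hilbert spaces. For $2\le p\le\infty$ put
$$\mathcal T_p=\{F:\mathcal H_y\to\mathcal H_x:\ \|F\|_{S_p}\le1\},\qquad \theta=\frac12-\frac1p .$$
The class $\mathcal T_\infty$ contains all contractions, compact or not.

**Definition 1 (Design).** A design is a probability measure $\pi$ on a product $\mathcal U\times\mathcal V$ of standard Borel spaces. Its marginals are denoted by $\mu,\nu$. The set $\mathcal P(\pi)$ consists of all laws of $(x(u),y(v),z)$, where $(u,v)\sim\pi$, the embeddings $x,y$ are measurable maps into the unit balls of $\mathcal H_x,\mathcal H_y$, and the rating $z\in[-1,1]$ has an arbitrary conditional law.

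A learner sees $N$ i.i.d. triples $(x_n,y_n,z_n)$ and returns a function $\hat f(x,y)$. It is not given the embedding maps. It is *proper* if $\hat f(x,y)=\langle x,\hat Fy\rangle$ with $\hat F\in\mathcal T_p$.

We identify operators with their bilinear forms. We write $R(f)=\mathbb E(f(x,y)-z)^2$ for the risk and $R_N$ for the empirical risk. The minimax excess risk over a family of laws $\mathcal P$ is
$$\mathcal E_N(\mathcal P,p)=\inf_{\hat f}\sup_{P\in\mathcal P}\Big[\mathbb E R(\hat f)-\inf_{F\in\mathcal T_p}R(F)\Big].$$
Restricting the infimum to proper learners defines $\mathcal E^{\rm prop}_N$.

For independent users and items, our results give the following exact orders.

| Learner | $2\le p<\infty$ | $p=\infty$ |
|---|---|---|
| ERM | $N^{-1/p}$ | $1$ |
| Best proper learner | $N^{-(p+2)/(4p)}$ | $N^{-1/4}$ |
| Best learner | $N^{-(p+2)/(3p+2)}$ | $N^{-1/3}$ |

The three rates coincide at $p=2$ and are distinct for every $p>2$.

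## 4 Learnability Theorem

### 4.1 Preliminaries

The operator $D_\pi:L^2(\nu)\to L^2(\mu)$ is a contraction. It is Hilbert–Schmidt exactly when $\pi$ has a square-integrable density $h$ with respect to $\mu\otimes\nu$. In that case
$$\|D_\pi\|_{S_2}^2=\int h^2\,d\mu\, d\nu=1+\chi^2(\pi\,\|\,\mu\otimes\nu).$$
Let $\mathcal P_K$ be the union of the sets $\mathcal P(\pi)$ with $\|D_\pi\|_{S_2}^2\le K$. Independence is the case $K=1$.

Compactness of $D_\pi:L^\infty(\nu)\to L^1(\mu)$ follows from compactness on $L^2$. It also holds whenever $\pi\ll\mu\otimes\nu$, because an integrable kernel is an $L^1$ limit of finite sums of products.

We use Grothendieck's inequality [15] in the following form. Suppose that a finite signed measure $\tau$ satisfies $|\int a(u)b(v)\,d\tau|\le\delta$ for all scalar functions with $|a|,|b|\le1$. Then
$$\Big|\int\langle a(u),b(v)\rangle\,d\tau\Big|\le2\delta \tag{1}$$
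for all measurable maps $a,b$ into the unit ball of a separable real Hilbert space. For simple maps this is the usual matrix inequality, and the general case follows by dominated convergence.

Throughout, $C$ denotes an absolute constant, and $q$ is the exponent conjugate to $p$.

### 4.2 Compactness of the Design and Learnability of the Hypothesis Class

All proofs are in Section 6.

**Theorem 1 (Learnability).** *For a design $\pi$, the following are equivalent:*

1. $\mathcal E_N(\mathcal P(\pi),\infty)\to0$;
2. $\mathcal E_N^{\rm prop}(\mathcal P(\pi),\infty)\to0$;
3. *$D_\pi:L^\infty(\nu)\to L^1(\mu)$ is compact.*

*If they hold, Algorithm 1 learns $\mathcal T_\infty$ without knowing $\pi$. If they fail, learning is impossible even when $\pi$ is known and $z=\langle x,Fy\rangle$ exactly for some $F\in\mathcal T_\infty$.*

**Theorem 2 (Minimax Rates).** *Let $2\le p\le\infty$, $K\ge1$ and $N\ge8$. Up to absolute constants,*
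$$\mathcal E_N^{\rm prop}(\mathcal P_K,p)\asymp\Big(\frac{\min\{K,N\}^{\theta}}{N^{1-\theta}}\Big)^{1/2}.$$
*If $K^{2-2\theta}\le N$, then also*
$$\mathcal E_N(\mathcal P_K,p)\asymp\varepsilon:=\Big(\frac{K^{\theta}}{N^{1-\theta}}\Big)^{1/(2-\theta)}. \tag{2}$$
*In particular, for $p=\infty$ and every $K\ge1$, the two rates are $\min\{1,K/N\}^{1/4}$ and $\min\{1,K/N\}^{1/3}$.*

**Remark 1.** The proper rate reaches the rate $N^{-1/p}$ of [1] at $K=N$. For $p>2$, that rate is therefore necessary only when the effective number of communities is at least of the order of the number of ratings.

**Theorem 3 (Rate of ERM).** *Let $2\le p\le\infty$. For every design, ERM over $\mathcal T_p$ has expected excess risk at most $8N^{-1/p}$. For every large $N$ there is a law in $\mathcal P_1$ under which, with probability at least $1/2$, every empirical risk minimizer has excess risk at least $c_pN^{-1/p}$, where $c_p>0$.*

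The upper bounds in Theorems 1 and 2 start from the following observation. Under a product measure, bounded operators have finite-rank approximations whose quality does not depend on the embeddings.

**Lemma 1.** *Fix a design, embeddings, $F\in\mathcal T_p$ and an integer $k\ge1$. There is an orthogonal projection $Q$ of rank at most $2k$ such that $F_k=QF\in\mathcal T_p$ and $r_k(u,v)=\langle x(u),(F-F_k)y(v)\rangle$ satisfy*
$$\|F_k\|_{S_2}\le(2k)^\theta,\qquad |r_k|\le k^{-1/p},\qquad \int r_k^2\,d\mu\,d\nu\le k^{2\theta-2}.$$

## 5 The Learning Algorithms

The optimal proper learner adds one term to the empirical risk.

> **Algorithm 1: Penalized ERM**
>
> **Input:** $(x_n,y_n,z_n)_{n=1}^N$ and $p$.
>
> **Output:** $\hat F\in\operatorname{argmin}_{F\in\mathcal T_p}\ R_N(F)+9N^{-1/2}\|F\|_{S_2}$.

The representer argument of [1, 2] applies. Compressing $F$ to the spans of the $x_n$ and the $y_n$ preserves $R_N$ and increases neither norm. Hence a minimizer exists and is found by a convex program over matrices of size at most $N\times N$.

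**Lemma 2.** *For every law of the data and every $F\in\mathcal T_p\cap S_2$, Algorithm 1 satisfies*
$$\mathbb ER(\hat F)\le R(F)+C(1+\|F\|_{S_2})/\sqrt N.$$

To reach (2), we partially whiten users and items separately and then make one pass of stochastic gradient descent. Let $\operatorname{cl}(t)=\max\{-1,\min\{1,t\}\}$.

> **Algorithm 2: Partially Whitened Gradient Descent**
>
> **Input:** the sample, $p$ and $K$. Take $\varepsilon$ from (2), $\alpha=\sqrt{\varepsilon/(NK)}$ and $m=\lfloor N/4\rfloor$.
>
> **Compute:** the average $\hat\Sigma_x$ of $xx^*$ over $m$ samples, and the average $\hat\Sigma_y$ of $yy^*$ over $m$ other samples. Set
> $$W_x=(I+\hat\Sigma_x/\alpha)^{-1},\quad W_y=(I+\hat\Sigma_y/\alpha)^{-1},\quad \phi(x,y)=\varepsilon^{1/p}\,W_x^{\theta/2}x\otimes W_y^{\theta/2}y .$$
>
> **Iterate:** on $2m$ further samples, starting from $G_0=0$,
> $$G_n=G_{n-1}-\big(\operatorname{cl}\langle G_{n-1},\phi_n\rangle-z_n\big)\phi_n. \tag{3}$$
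>
> **Output:** $\hat f=\operatorname{cl}\langle\bar G,\phi\rangle$, where $\bar G=\frac1m\sum_{n=m}^{2m-1}G_n$.

Training uses only the two Gram matrices and takes $O(N^3)$ arithmetic operations. The analysis has two parts. The first shows that small eigenvalues of the feature covariance enter the excess risk only through their squares.

**Lemma 3.** *Let $(\phi_n,z_n)$ be i.i.d., with $\phi$ in the unit ball of a separable Hilbert space and $|z|\le1$. Put $\Sigma=\mathbb E\phi\phi^*$ and let $m\ge2$. For an orthogonal projection $\Pi$, put*
$$V=\operatorname{Tr}(\Pi\Sigma)+m\|\Pi^\perp\Sigma\,\Pi^\perp\|_{S_2}^2.$$
*For every $H$ with $|\langle H,\phi\rangle|\le1$ almost surely, the average $\bar G$ of the iterates (3) satisfies*
$$\mathbb E(\operatorname{cl}\langle\bar G,\phi\rangle-z)^2\le\mathbb E(\langle H,\phi\rangle-z)^2+\|H\|^2/m+256V,$$
*where $(\phi,z)$ is a fresh sample.*

The second part bounds those squares in terms of the design.

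**Lemma 4.** *Let the data have a law in $\mathcal P_K$. Put $W=W_x\otimes W_y$ and $\Sigma_0=\mathbb E[xx^*\otimes yy^*]$. Then*
$$\mathbb E\|W^{1/4}\Sigma_0W^{1/4}\|_{S_2}^2\le36K\max\{\alpha,1/m\}^2.$$

## 6 Proofs of Formal Results

The squared loss is $4$-Lipschitz on $[-1,1]$. In the notation of Lemma 1, this gives
$$R(F_k)-R(F)\le4\,\mathbb E_\pi|r_k|. \tag{4}$$

### 6.1 Proof of Theorem 1

Statement 2 clearly implies statement 1.

**Compactness implies proper learnability.** Fix $\delta>0$. Take increasing finite partitions that generate the Borel sets of $\mathcal U$. The associated conditional expectations converge to the identity uniformly on compact subsets of $L^1(\mu)$. Hence some finite partition $\mathcal A$ satisfies
$$\|(I-\mathbb E_{\mathcal A})D_\pi\|_{L^\infty\to L^1}\le\delta .$$
Discard its null cells and define
$$\pi'=\sum_{A\in\mathcal A}\mu(A)\ \mu(du\mid A)\otimes\pi(dv\mid u\in A).$$
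Then $D_{\pi'}=\mathbb E_{\mathcal A}D_\pi$, so $\tau=\pi-\pi'$ satisfies the hypothesis of (1). Moreover $\pi'\le L\,\mu\otimes\nu$, where $L=1/\min_A\mu(A)$.

Fix embeddings and $F\in\mathcal T_\infty$. The vector $b(v)=(I-Q)Fy(v)$ has norm at most one, and $r_k^2=\langle x\otimes x,b\otimes b\rangle$. By (1) and Lemma 1,
$$\mathbb E_\pi r_k^2\le\mathbb E_{\pi'}r_k^2+2\delta\le L/k+2\delta .$$
Lemma 2 and (4) now give
$$\mathbb ER(\hat F)-R(F)\le4\sqrt{L/k+2\delta}+C\sqrt{k/N}.$$
The right side does not depend on $F$, the embeddings or the ratings. Take $k=\lceil\sqrt N\rceil$, let $N\to\infty$, and then let $\delta\to0$.

**Without compactness, no learner succeeds.** We build a correlation between users and items that is spread over many coordinates, and then hide its sign.

*Step 1: correlated features.* Suppose that $D_\pi$ is not compact. Choose functions $|b_j|\le1$ whose images have no convergent subsequence in $L^1$. Pass to a weakly convergent subsequence in $L^2$, subtract its limit, and divide by two. We may then assume that $|b_j|\le1$, that $b_j\to0$ weakly, and that $\|D_\pi b_j\|_{L^1}$ is bounded away from zero.

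Let $\mathcal U_0$ be the complement of the atoms of $\mu$, and put $a_j=1_{\mathcal U_0}D_\pi b_j$. The functions $D_\pi b_j$ are bounded by one and weakly null. They therefore tend to zero at every atom, and hence in $L^1(\mathcal U\setminus\mathcal U_0)$. After dropping finitely many terms, there is $c>0$ with
$$\mathbb E_\pi\, a_j(u)b_j(v)=\|a_j\|_{L^2}^2\ge c\quad\text{for all }j.$$
Since $a_j\to0$ weakly, a further subsequence satisfies $|\langle a_i,a_j\rangle_{L^2}|\le4^{-j}$ for $i<j$.

Put $a=d^{-1/2}(a_1,\dots,a_d)$ and $b=d^{-1/2}(b_1,\dots,b_d)$. Both take values in the unit ball of $\mathbb R^d$, and
$$\mathbb E_\pi\langle a(u),b(v)\rangle\ge c,\qquad \mathbb E_{\mu\otimes\mu}\langle a(u),a(u')\rangle^2=\frac1{d^2}\sum_{i,j}\langle a_i,a_j\rangle_{L^2}^2\le\frac2d. \tag{5}$$

*Step 2: a random embedding.* Fix $N$, and split $\mathcal U_0$ into $d$ cells of equal measure. Independently assign to each cell a uniform sign $\sigma$ and a vector $g$ uniform in the unit ball of $\mathbb R^{N+1}$. Regard $\sigma$ and $g$ as functions of $u$ that vanish outside $\mathcal U_0$. Let $O$ be an independent Haar orthogonal matrix of size $d+N+1$.

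Identifying Euclidean spaces with subspaces of $\mathcal H_x$ and $\mathcal H_y$, set
$$x(u)=\tfrac1{\sqrt2}\,O\big(\sigma(u)a(u),\,g(u)\big),\qquad y(v)=b(v),\qquad z=\tfrac1{\sqrt2}\,\sigma(u)\langle a(u),b(v)\rangle .$$
Every realization of $(\sigma,g,O)$ defines a law in $\mathcal P(\pi)$. The contraction $Fy=O(y,0)$ has zero risk under it. By (5), $\mathbb Ez^2\ge c^2/2$.

*Step 3: the sign of a new rating is hidden.* Give the test pair the index $0$, and condition on $(u_n,v_n)_{n=0}^N$. Let $\mathcal I=\{n:u_n\in\mathcal U_0\}$. With probability tending to one as $d\to\infty$, the users indexed by $\mathcal I$ lie in distinct cells and, by (5),
$$|\langle a(u_0),a(u_n)\rangle|\le d^{-1/4}\qquad(1\le n\le N).$$
Work on this event. If $0\notin\mathcal I$ then $z_0=0$, so assume $0\in\mathcal I$.

Condition also on $\sigma(u_1),\dots,\sigma(u_N)$. This fixes all the $y_n$, the training ratings and $|z_0|$, while $\sigma(u_0)$ remains uniform. The only other information available for predicting $z_0$ is $(x_n)_{n\in\mathcal I}$. By Haar invariance, the law of this tuple given $(\sigma,g)$ depends only on its Gram matrix, which is half of
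$$\big(\sigma(u_i)\sigma(u_j)\langle a(u_i),a(u_j)\rangle\big)_{i,j\in\mathcal I}+\big(\langle g(u_i),g(u_j)\rangle\big)_{i,j\in\mathcal I}.$$

Since $|\mathcal I|\le N+1$, the law of the second matrix is absolutely continuous with respect to a nonsingular Wishart law. It thus has a Lebesgue density on symmetric matrices, which depends only on $N$ and $|\mathcal I|$. Flipping $\sigma(u_0)$ changes each entry of the first matrix by at most $2d^{-1/4}$. Translation is continuous in $L^1$, so the two resulting laws are within total variation distance $\omega_N(d)$, where $\omega_N(d)\to0$ as $d\to\infty$.

For every prediction $t$ we have $\frac12(t-z_0)^2+\frac12(t+z_0)^2\ge z_0^2$. Hence every learner has conditional mean squared error at least $(1-\omega_N(d))z_0^2$. Averaging and letting $d\to\infty$ gives $\mathcal E_N(\mathcal P(\pi),\infty)\ge c^2/2$ for every $N$. ∎

### 6.2 Proof of Theorem 2

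For a law in $\mathcal P_K$, inequality (4), Cauchy–Schwarz and Lemma 1 give
$$R(F_k)-R(F)\le4\int h|r_k|\,d\mu\,d\nu\le4\sqrt K\,k^{\theta-1}. \tag{6}$$

**Upper bound for proper learners.** By (6) and Lemma 2, Algorithm 1 has excess risk at most $C(\sqrt Kk^{\theta-1}+k^\theta/\sqrt N)$. For $K\le N$, take $k=\lceil\sqrt{KN}\rceil$. For $K>N$, take $k=N$ and use $|r_k|\le N^{-1/p}$ in (4).

**Upper bound for general learners.** The definition of $\varepsilon$ and the hypothesis $K^{2-2\theta}\le N$ give
$$\varepsilon=K^\theta(N\varepsilon)^{\theta-1}\le1,\qquad N\varepsilon\ge K,\qquad 1/N\le\alpha\le1. \tag{7}$$
We condition on $W_x,W_y$ and apply Lemma 3 to Algorithm 2. Here $\phi=\Gamma^{1/2}(x\otimes y)$ with $\Gamma=\varepsilon^{1-2\theta}W^\theta\preceq I$, and $\Sigma=\Gamma^{1/2}\Sigma_0\Gamma^{1/2}$.

Let $\Pi$ be the spectral projection of $W$ for $[0,\varepsilon^2]$. On its range $\Gamma\preceq\varepsilon I$, and on the orthogonal complement $\Gamma\preceq W^{1/2}$. Consequently
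$$\operatorname{Tr}(\Pi\Sigma)\le\varepsilon,\qquad \|\Pi^\perp\Sigma\,\Pi^\perp\|_{S_2}\le\|W^{1/4}\Sigma_0W^{1/4}\|_{S_2}.$$
Since $m\ge N/8$, Lemma 4 and (7) give $\mathbb EV\le\varepsilon+CNK\alpha^2\le C\varepsilon$.

Given $F\in\mathcal T_p$, take $k=\lceil1/\alpha\rceil$ and
$$H=\varepsilon^{-1/p}\,W_x^{-\theta/2}F_kW_y^{-\theta/2},$$
viewed as an element of $\mathcal H_x\otimes\mathcal H_y$. Then $\langle H,\phi\rangle=\langle x,F_ky\rangle\in[-1,1]$. By (6),
$$R(F_k)-R(F)\le4\sqrt K\alpha^{1-\theta}=4\varepsilon^{3/2-\theta}\le4\varepsilon .$$

It remains to bound $\|H\|$. Suppose $\theta>0$, and let $(e_i)$ be an orthonormal eigenbasis of $QW_x^{-\theta}Q$ in the range of $Q$. Jensen's inequality gives
$$\|W_x^{-\theta/2}Q\|_{S_{2/\theta}}^{2/\theta}=\sum_i\langle e_i,W_x^{-\theta}e_i\rangle^{1/\theta}\le\operatorname{Tr}(QW_x^{-1})\le2k+\frac1\alpha\le\frac5\alpha .$$
The same bound holds for $W_y$ and the projection onto the range of $F_k^*$. Hölder's inequality for Schatten norms, with $\frac\theta2+\frac1p+\frac\theta2=\frac12$, yields
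$$\|H\|^2\le\varepsilon^{2\theta-1}(5/\alpha)^{2\theta}\le5N\varepsilon .$$
For $\theta=0$ this bound is immediate. Lemma 3 now gives $\mathbb ER(\hat f)\le R(F)+C\varepsilon$.

**Lower bounds.** By monotonicity in $K$, we may assume that $K$ is an integer and $K\le N$. Take $K$ communities, each with $d$ users and $d$ items, and embed users and items as orthonormal vectors. Let $\pi$ be uniform on the $M=Kd^2$ pairs within communities, so that $\|D_\pi\|_{S_2}^2=K$.

Assign independent uniform signs to these pairs. They form a block-diagonal matrix $\sigma$. The rating of pair $j$ takes values $\pm1$ and has mean $\beta\sigma_j$, where $\beta$ is chosen below.

There is an absolute $C_0\ge3$ such that a random $d\times d$ sign matrix has operator norm at most $C_0\sqrt d$ with probability at least $1/2$ [16, Theorem 4.4.5]. Keep the blocks of $\sigma$ that obey this bound, set the others to zero, and multiply by
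$$a=\frac1{C_0\sqrt d\,(Kd)^{1/p}}=\frac{(Kd)^\theta}{C_0\sqrt M}=\frac{(K^\theta M^{\theta-1})^{1/2}}{C_0}.$$
The result $F_\sigma$ lies in $\mathcal T_p$. For $a\le\beta\le1$,
$$\mathbb E[1-R(F_\sigma)]\ge\tfrac12(2\beta a-a^2)\ge\beta a/2. \tag{8}$$
Let $\bar\sigma$ be the posterior mean of $\sigma$ given the sample. Every learner satisfies
$$\mathbb E[1-R(\hat f)]=\frac1M\sum_j\mathbb E\big[2\beta\hat f_j\bar\sigma_j-\hat f_j^2\big]. \tag{9}$$

For general learners, take $\beta=a$ and $d=\lceil\sqrt{N\varepsilon/K}\rceil$. By (7), $N\varepsilon\le M\le4N\varepsilon$ and $\varepsilon/4\le C_0^2a^2\le\varepsilon$.

Suppose that pair $j$ is sampled $n_j$ times. Its ratings are independent given $\sigma_j$, so their mutual information with $\sigma_j$ is at most $n_j\beta^2$. Pinsker's inequality gives $\mathbb E[\bar\sigma_j^2\mid n_j]\le2n_j\beta^2$. Hence (9) is at most
$$\frac{\beta^2}M\sum_j\mathbb E\bar\sigma_j^2\le\frac{2a^4N}M\le\frac{2a^2}{C_0^2}\le\frac{a^2}4 .$$
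By (8), the average excess risk is at least $a^2/4\ge\varepsilon/(16C_0^2)$.

For proper learners, take $\beta=1$ and $d=\lceil8C_0\sqrt{N/K}\rceil$. Now $\bar\sigma$ has at most $N$ nonzero entries and rank at most $Kd$. By Schatten duality, (9) is at most
$$\frac2M\,\mathbb E\|\bar\sigma\|_{S_q}\le\frac2M(Kd)^\theta\sqrt N=2C_0a\sqrt{N/M}\le\frac a4 .$$
By (8), the average excess risk is at least $a/4$. Since $M\asymp N$, this has the claimed order.

Finally, for $p=\infty$ and $K>N$, monotonicity gives a constant lower bound for general learners. The zero predictor gives a constant upper bound. ∎

### 6.3 Proof of Theorem 3

The upper bound follows the argument of [1]. With Rademacher signs $\sigma_n$, symmetrization and contraction bound the expected excess risk by
$$\frac8N\,\mathbb E\Big\|\sum_n\sigma_nx_ny_n^*\Big\|_{S_q}\le\frac8N\,N^\theta\,\mathbb E\Big\|\sum_n\sigma_nx_ny_n^*\Big\|_{S_2}\le8N^{-1/p}.$$

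For the lower bound, identify both spaces with $\ell^2$. Let $\xi,\xi'$ be independent and uniform on $\{\pm e_1,\dots,\pm e_{4N^2}\}$. For $s^2\le1/2$ put
$$x=se_0+\xi/\sqrt2,\qquad y=se_0+\xi'/\sqrt2,$$
and let $z$ be independent of $(x,y)$. With $F_{ij}=\langle e_i,Fe_j\rangle$, Jensen's inequality gives
$$R(F)\ge\operatorname{Var}z+(\mathbb Ez-s^2F_{00})^2, \tag{10}$$
with equality for multiples of $e_0e_0^*$.

With probability at least $3/4$, no coordinate repeats among the $\xi_n$, and none repeats among the $\xi_n'$. After orthogonal changes of basis that fix $e_0$, we then have $x_n=y_n=se_0+e_n/\sqrt2$.

**The case $p<\infty$.** Take $z=1$ and $s^2=((N-1)^{1/q}-1)/(2N)\asymp N^{-1/p}$. For $A=\frac1N\sum_n x_nx_n^*$ and $F\in\mathcal T_p$,
$$R_N(F)\ge(1-\operatorname{Tr}FA)^2\ge(1-\|A\|_{S_q})^2 .$$
By strict convexity of $S_p$, the second inequality is an equality only for $\hat F=(A/\|A\|_{S_q})^{q-1}$. By permutation symmetry this operator also gives equality in the first. It is therefore the unique minimizer.

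The nonzero eigenvalues of $A$ are $s^2+1/(2N)=(N-1)^{1/q}/(2N)$, once, and $1/(2N)$, with multiplicity $N-1$. Hence $\hat F_{00}\le\|\hat F\|_{\rm op}=2^{-1/p}$. Comparing with $e_0e_0^*$ in (10), the excess risk is at least
$$(1-2^{-1/p}s^2)^2-(1-s^2)^2\ge(1-2^{-1/p})s^2 .$$

**The case $p=\infty$.** Take $s^2=1/2$. Let $z=1$ with probability $1/5$ and $z=-1/4$ otherwise, so that $\mathbb Ez=0$. Let $\omega$ be the fraction of training ratings equal to one.

The diagonal contraction with $F_{00}=1/2$ and $F_{nn}=\operatorname{sign}z_n$ has empirical risk $\omega/16$. For an arbitrary contraction,
$$\langle x_n,Fy_n\rangle=\tfrac12(F_{00}+F_{nn})+\tfrac12(F_{0n}+F_{n0}),$$
and the last term has average absolute value at most $N^{-1/2}$. If $F_{00}\le1/4$, the first term is at most $5/8$, so $R_N(F)\ge9\omega/64-4N^{-1/2}$.

For large $N$ we have $\omega\ge1/10$ with probability at least $3/4$. On both events, every minimizer has $F_{00}>1/4$. By (10), its excess risk exceeds $1/64$. ∎

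### 6.4 Proofs of Lemmas 1 and 2

*Lemma 1.* Let $Q$ project onto the span of the top $k$ eigenvectors of $\Sigma_x=\mathbb Exx^*$ and, when $p<\infty$, the top $k$ left singular vectors of $F$. Then $\|QF\|_{S_p}\le1$, and the rank bound gives $\|QF\|_{S_2}\le(2k)^\theta$.

The vector $b=(I-Q)Fy(v)$ has norm at most $k^{-1/p}$, which bounds $|r_k|$. It is also orthogonal to the top $k$ eigenvectors of $\Sigma_x$. Since $\operatorname{Tr}\Sigma_x\le1$,
$$\int r_k(u,v)^2\,d\mu(u)=\langle b,\Sigma_xb\rangle\le\|b\|^2/k\le k^{-1-2/p}.$$
Integrating in $v$ completes the proof. ∎

*Lemma 2.* Put $\lambda=9/\sqrt N$. For integers $j\ge1$, let $Z_j$ be the supremum of $R(F)-R_N(F)$ over $F\in\mathcal T_p$ with $\|F\|_{S_2}\le j$. Symmetrization and contraction give $\mathbb EZ_j\le8j/\sqrt N$.

The loss lies in $[0,4]$, so McDiarmid's inequality gives $\Pr(Z_j>\mathbb EZ_j+t)\le e^{-Nt^2/8}$. Grouping operators by $j-1\le\|F\|_{S_2}\le j$, we obtain
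$$\mathbb E\sup_F\big[R(F)-R_N(F)-\lambda\|F\|_{S_2}\big]\le\lambda+\sum_j\mathbb E(Z_j-\lambda j)_+\le\lambda+\frac1{\sqrt N}\sum_j\int_j^\infty e^{-t^2/8}dt\le\frac C{\sqrt N}.$$
Apply this to $\hat F$, and use $R_N(\hat F)+\lambda\|\hat F\|_{S_2}\le R_N(F)+\lambda\|F\|_{S_2}$. ∎

### 6.5 Proof of Lemma 3

Let $\Psi(t)=\int_0^t\operatorname{cl}(s)\,ds$ and
$$L(G)=\mathbb E\big[\Psi(\langle G,\phi\rangle)-z\langle G,\phi\rangle+z^2/2\big].$$
This function is convex, and its gradient $\nabla L(G)=\mathbb E(\operatorname{cl}\langle G,\phi\rangle-z)\phi$ is $1$-Lipschitz. We have
$$2\Psi(t)-2zt+z^2-(\operatorname{cl}t-z)^2=2(|t|-1)_+(1-z\operatorname{sign}t)\ge0 .$$
So $2L(G)$ bounds the risk of $\operatorname{cl}\langle G,\phi\rangle$, with equality for $G=H$.

**The deterministic trajectory.** Let $G_0^\circ=0$ and $G_{n+1}^\circ=G_n^\circ-g_n$, where $g_n=\nabla L(G_n^\circ)$. Smoothness gives $L(G_{j+1}^\circ)\le L(G_j^\circ)-\|g_j\|^2/2$. Together with convexity, this gives
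$$L(G_j^\circ)-L(H)\le\tfrac12\|G_{j-1}^\circ-H\|^2-\tfrac12\|G_j^\circ-H\|^2 .$$
The map $I-\nabla L$ is nonexpansive, so $\|g_j\|$ is nonincreasing. Thus $L(G_j^\circ)\ge L(G_n^\circ)+\frac{n-j}2\|g_n\|^2$ for $j\le n$. Summing over $j=1,\dots,n$ yields
$$L(G_n^\circ)+\frac{n-1}4\|g_n\|^2\le L(H)+\frac{\|H\|^2}{2n}. \tag{11}$$

**The fluctuations.** Write (3) as $G_n=G_{n-1}-\nabla L(G_{n-1})+\xi_n$. The $\xi_n$ are martingale differences. Their conditional covariance is at most $4\Sigma$, because $|\operatorname{cl}t-z|\le2$. Define
$$Z_n=\sum_{j\le n}\Pi^\perp\xi_j,\qquad U_n=G_n-G_n^\circ-Z_n,$$
$$\Delta_n=\nabla L(G_n)-g_n,\qquad J_n=\langle\Delta_n,G_n-G_n^\circ\rangle\ge0 .$$
For $n\le2m$, we have $\mathbb EZ_n=0$ and $\mathbb E\langle Z_n,\Sigma Z_n\rangle\le8m\|\Pi^\perp\Sigma\,\Pi^\perp\|_{S_2}^2$.

Clipping satisfies $(\operatorname{cl}s-\operatorname{cl}t)^2\le(\operatorname{cl}s-\operatorname{cl}t)(s-t)$. By Cauchy–Schwarz, it follows that $\langle\Delta_n,Z\rangle^2\le J_n\langle Z,\Sigma Z\rangle$ for every $Z$. In particular $\|\Delta_n\|^2\le J_n$. Therefore
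$$\|U_n-\Delta_n\|^2=\|U_n\|^2-2J_n+2\langle\Delta_n,Z_n\rangle+\|\Delta_n\|^2\le\|U_n\|^2-\tfrac12J_n+2\langle Z_n,\Sigma Z_n\rangle .$$
Since $U_{n+1}=U_n-\Delta_n+\Pi\xi_{n+1}$, we get
$$\mathbb E\|U_{n+1}\|^2\le\mathbb E\|U_n\|^2-\tfrac12\mathbb EJ_n+16V.$$
Summing from $U_0=0$ gives
$$\max_{n\le2m}\mathbb E\|U_n\|^2\le32mV,\qquad\sum_{n<2m}\mathbb EJ_n\le64mV. \tag{12}$$

**Combining the estimates.** By convexity,
$$L(G_n)\le L(G_n^\circ)+J_n+\langle g_n,U_n\rangle+\langle g_n,Z_n\rangle .$$
The last term has mean zero because $g_n$ is deterministic. Also $\langle g_n,U_n\rangle\le\frac{n-1}4\|g_n\|^2+\frac{\|U_n\|^2}{n-1}$. For $m\le n<2m$, inequalities (11) and (12) thus give
$$\mathbb EL(G_n)\le L(H)+\frac{\|H\|^2}{2m}+\mathbb EJ_n+64V .$$
Average over these $n$, use (12) and the convexity of $L$, and multiply by two. ∎

### 6.6 Proof of Lemma 4

Put $\gamma=6\max\{\alpha,1/m\}$. We first show that for $\psi\in L^2(\mu)$ and $b=\int\psi\,x\,d\mu$,
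$$\mathbb E\langle b,W_xb\rangle\le\gamma\|\psi\|_{L^2}^2. \tag{13}$$

Let $x_n=x(u_n)$, $n\le m$, be the samples that define $W_x$. Set
$$w_0=0,\qquad c_n=\tfrac12\langle x_n,w_{n-1}\rangle,\qquad w_n=w_{n-1}+b-c_nx_n .$$
Expanding the square gives
$$\|w_n\|^2\le\|w_{n-1}\|^2+2\langle w_{n-1},b\rangle-2c_n^2+2\|b\|^2 .$$
We have $\|b\|\le\|\psi\|_{L^2}$. Since $u_n$ is independent of $w_{n-1}$,
$$2\,\mathbb E\langle w_{n-1},b\rangle=4\,\mathbb E[\psi(u_n)c_n]\le4\|\psi\|_{L^2}^2+\mathbb Ec_n^2 .$$
Summing over $n$, we obtain $\mathbb E\|w_m\|^2+\sum_n\mathbb Ec_n^2\le6m\|\psi\|_{L^2}^2$.

By construction $b=\frac1m\sum_nc_nx_n+\frac1mw_m$. Hence, for every vector $t$, Cauchy–Schwarz gives
$$\langle b,t\rangle^2\le\Big(\frac\alpha m\sum_nc_n^2+\frac{\|w_m\|^2}{m^2}\Big)\langle t,W_x^{-1}t\rangle .$$
Taking $t=W_xb$ shows that $\langle b,W_xb\rangle$ is at most the expression in parentheses. This proves (13).

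For $g\in L^2(\mu)$, let $B_g=\int g\,xx^*\,d\mu$. Define the random contraction $\Lambda_x:L^2(\mu)\to S_2$ by $\Lambda_xg=W_x^{1/4}B_gW_x^{1/4}$. For a fixed orthonormal basis $(e_i)$,
$$\|\Lambda_xg\|_{S_2}^2=\operatorname{Tr}\big[(W_x^{1/2}B_g)^2\big]\le\|W_x^{1/2}B_g\|_{S_2}^2=\sum_i\langle B_ge_i,W_xB_ge_i\rangle .$$
Apply (13) with $\psi=g\langle x,e_i\rangle$ and sum over $i$. This gives $\mathbb E\Lambda_x^*\Lambda_x\preceq\gamma I$. The same holds for the analogous map $\Lambda_y$.

Finally, $W^{1/4}\Sigma_0W^{1/4}=(\Lambda_x\otimes\Lambda_y)h$, where $h$ is the density of the design. The maps $\Lambda_x$ and $\Lambda_y$ are built from disjoint samples and are therefore independent. Hence
$$\mathbb E\|(\Lambda_x\otimes\Lambda_y)h\|^2=\big\langle h,(\mathbb E\Lambda_x^*\Lambda_x\otimes\mathbb E\Lambda_y^*\Lambda_y)h\big\rangle\le\gamma^2K .\qquad∎$$

## 7 Conclusion

Bounded operators can be learned from ratings, uniformly over embeddings, exactly when the conditional expectation operator of the design is compact from $L^\infty$ to $L^1$. For Hilbert–Schmidt designs we found their sample complexity at accuracy $\varepsilon$: it is of order $K/\varepsilon^3$ in general and $K/\varepsilon^4$ for proper learners. ERM has no such guarantee, even at $K=1$.

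Two quantitative questions remain open. We have not determined the rate of general learners when $2<p<\infty$ and $K>N^{p/(p+2)}$. We also do not know the sharp rates when $D_\pi$ lies only in a Schatten class of index larger than two.
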